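\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{pgfplots}
\pgfplotsset{compat=1.18}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\spn}{span}

\title{Reciprocity as a Coding Constraint:\\
How Group Size and Hidden Records Set the\\
Cache--Update Frontier of Ridge Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decoder for a $d$-dimensional ridge model stores $M$ bits before it learns
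which of $r$ groups of $k$ records will be deleted, and receives $B$ bits
afterward. Al Ahsan, Shihab, and Swaqeeb found the endpoints of this tradeoff
for public single-record requests and left the group frontier open. We
determine the frontier at accuracy $\varepsilon$, up to a number of bits
independent of $M$ and $\varepsilon$, for every group size and under three
interfaces. If the decoder sees a record only when that record is deleted, their
linear interpolation cannot be improved: for $2\le r\le d+1$ the frontier is
$M/p_r+B/d=\log_2(1/\varepsilon)$, where $p_r=rd-r(r-1)/2$. If the candidate
records are public and generic, the frontier has a corner at
$M=\frac r2\min\{2k+r-3,\,d\}\log_2(1/\varepsilon)$. Hiding only their labels
replaces $d$ in this minimum by $2d-r+1$. The same formulas hold for every data
distribution with a density. The converse treats the symmetry of the Hessian as
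an incidence relation between retrained models, and rests on an endpoint
multilinear Radon-type inequality that we prove by an entropy argument. Three
explicit codes match it.
\end{abstract}

\section{Introduction}

Suppose two clients each contribute $k$ rows to a ridge model in $d\ge2k$
dimensions, and either may later withdraw. The two retrained models have $2d$
coordinates but only $2d-1$ degrees of freedom, because both come from one
symmetric Hessian. A cache filled before the request would like to hold the one
number that they share. For public records and $k=1$ it can: the number is an
off-diagonal entry of the inverse Hessian in a suitable basis. For larger $k$ the
dimension count is unchanged, yet we show that the cache must hold $2k-1$ numbers
before it collects the full saving. If the decoder does not know the other
client's rows, it must hold all $2d-1$.

Al Ahsan, Shihab, and Swaqeeb~\cite{source} introduced this accounting, with $M$
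bits of state before the request and $B$ bits of update after it. Write
$\ell=\log_2(1/\varepsilon)$ and $p_r=rd-\binom r2$. For $r$ deletable affine
terms, and for $r=d$ public ridge records, they prove to leading order that
\begin{equation}
 M+rB\ge p_r\ell\quad\text{and}\quad M+B\ge d\ell
 \quad\text{are necessary,}\qquad
 \frac M{p_r}+\frac Bd\ge\ell\quad\text{is sufficient}
 \label{eq:source}
\end{equation}
\cite[Theorems 3.3 and C.3]{source}. These bounds meet only at the endpoints.
They also observe that the rank of a deleted group does not affect the message
dimension, and they leave the frontier for such groups open.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}\small
\emph{Three interfaces.} The decoder always holds the deployed parameters, and a
request always reveals the index, features, and labels of the deleted group,
exactly and free of charge. The interfaces differ in what the decoder knows about
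the \emph{other} candidate groups: everything (\emph{public records}), their
features only (\emph{hidden labels}), or nothing (\emph{hidden records}).
\end{minipage}}
\end{center}

We determine how far~\eqref{eq:source} can be improved under each interface.
First, Theorem~\ref{thm:hidden} shows that with hidden records the sufficient
condition in~\eqref{eq:source} is also necessary, for every $k$. Second,
Theorem~\ref{thm:public} gives the frontier when features are public. Its
endpoints do not depend on $k$, but its interior does
(Figure~\ref{fig:frontier}). Third, Theorem~\ref{thm:random} shows that these
frontiers hold for ordinary unweighted samples from any density, at any fixed
success probability. Finally, Theorem~\ref{thm:incidence} is the inequality
behind all three converses. It bounds the measure of pairwise incident $r$-tuples
drawn from $r$ given sets.

We use one deep external result, Christ's estimate for the $k$-plane transform.
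The model, the realization of an arbitrary Gram matrix by ridge data, and the
counting argument for $M+rB\ge p_r\ell$ come from~\cite{source}. The case of
public single records needs no curvature estimate and appears here only as a
boundary case. The contribution is the dependence on group size and on hidden
data, which dimension counting does not detect.

\begin{figure}[t]
\centering
\begin{tikzpicture}
\begin{axis}[width=0.85\linewidth,height=6.3cm,xmin=0,xmax=34,ymin=0,ymax=8.3,
xlabel={state $M/\ell$},ylabel={update $B/\ell$},
legend style={font=\scriptsize,draw=none},legend cell align=left]
\addplot[very thick] coordinates {(0,8) (33,0)};
\addlegendentry{hidden records, every $k$}
\addplot[red,mark=square*] coordinates {(0,8) (24,1.5) (33,0)};
\addlegendentry{public records, $k\ge3$}
\addplot[blue,mark=triangle*] coordinates {(0,8) (21,2) (33,0)};
\addlegendentry{public records, $k=2$}
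\addplot[gray,mark=*] coordinates {(0,8) (15,3) (33,0)};
\addlegendentry{public records, $k=1$}
\addplot[dashed] coordinates {(0,8) (3,5) (33,0)};
\addlegendentry{earlier necessary conditions}
\end{axis}
\end{tikzpicture}
\caption{Exact high-rate frontiers for $d=8$ and $r=6$. The top line is also the
sufficient condition in~\eqref{eq:source}.}
\label{fig:frontier}
\end{figure}

\section{Related work}

Caching for one user is closely tied to the Gray--Wyner network and to Wyner's
common information~\cite{graywyner,wyner}; see Wang, Lim, and
Gastpar~\cite{wang} and Timo et al.~\cite{timo}. Those works describe
block-coding regions by an optimization over auxiliary variables. Hanna et
al.~\cite{hanna} study the dimension of common information for singular
continuous sources. That a point and an incident line over a finite field share
information which cannot be extracted goes back to Muchnik~\cite{muchnik}, and
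Matveev and Romashchenko~\cite{matveev} give a recent spectral treatment of
non-extractability. Our two-client example is a real-variable instance of that
phenomenon. Here it arises from ridge retraining, involves $r$ decoders with side
information, and is evaluated exactly.

In unlearning, storage lower bounds are known for ticketed and central
schemes~\cite{ghazi,cherapanamjeri}. Radi\'c, Singhal, and Sanyal~\cite{radic}
bound the information that a forget-only unlearner must memorize, with ridge
regression among their examples. Bhattacharjee et al.~\cite{bhattacharjee} show
that answering every single ridge deletion takes on the order of $d^2$ stored
numbers, and additive sufficient statistics attain this order~\cite{quan}. The
last three results concern the endpoint $B=0$. The closest work on the interior
of the frontier is~\cite{source}.

For $r=2$, Theorem~\ref{thm:incidence} reduces to the Radon transform estimate of
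Oberlin and Stein~\cite{oberlinstein}. For rank parameter $\kappa=0$ it is a case
of the nonlinear Brascamp--Lieb inequality~\cite{bbbcf}. Forms with one
constraint for each pair of points also arise in triangle and simplex averaging,
studied by Iosevich, Palsson, and Sovine~\cite{ips} and by Iosevich, Palsson, and
Pham~\cite{ipp}, and Rose~\cite{rose} studies a multilinear form of rotational
curvature. We know of no published statement with the exponent we need, so we
prove it. The proof uses the duality between such inequalities and
entropy~\cite{carlen}, and conditionally independent copies in the manner of
Zhang and Yeung~\cite{zhangyeung}. The condition for a symmetric matrix to
satisfy several secant equations is classical~\cite{schnabel}. Our
half-precision code is modeled on the Knapp example of harmonic analysis.

\paragraph{Operational convention.}
An $(M,B)$ code consists of an $M$-bit state, computed from the whole dataset
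before the request, a $B$-bit transcript for each request, and a Borel measurable
decoder. It \emph{serves} a dataset if, for each of the $r$ requests, its output
is within Euclidean distance $\varepsilon$ of the retrained model. Logarithms are
in base $2$. Terms written $O(1)$ may depend on the data family or distribution,
including its dimensions, but not on $M$ or on $\varepsilon\in(0,1)$.

\section{Exact frontiers for group deletion}
\label{sec:frontiers}

Fix $\lambda>0$, $d\ge2$, $k\ge1$, and $2\le r\le d+1$. The data consist of
permanent rows with Gram matrix $R\succ0$ and $r$ disjoint deletable groups
$(X_i,y_i)\in\R^{k\times d}\times\R^k$. Let $w$ be the ridge solution on all the
data, and put
\[
 \varrho_i=X_iw-y_i,\quad G_i=X_i^\top X_i,\quad g_i=X_i^\top\varrho_i,\quad
 A=\lambda I+R+\sum_iG_i,\quad H=A^{-1},\quad H_i=(A-G_i)^{-1}.
\]
By the normal equations, deleting group $i$ gives the model $w+v_i$, where
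$v_i=H_ig_i$. If $u_i=\varrho_i+X_iv_i$ is the residual of that group after
retraining, then
\begin{equation}
 t_i:=Av_i=g_i+G_iv_i=X_i^\top u_i.
 \label{eq:secant}
\end{equation}

We call $(R,X,\varrho)$ an \emph{instance}. Every instance occurs with every $w$:
take permanent rows $R^{1/2}$ with labels $R^{-1/2}(Aw-\sum_iX_i^\top y_i)$. A
\emph{family} is a compact set of instances in which $w$ and the public
coordinates are fixed, and which has nonempty interior in the other coordinates.
An example is a spectral interval $r_{\min}I\preceq R\preceq r_{\max}I$, with the
hidden features and residuals ranging over closed balls. Let
$B^\star(M,\varepsilon)$ be the least $B$ for which one code serves the whole
family.

\begin{theorem}[Hidden records: linear interpolation is optimal]
\label{thm:hidden}
With hidden records, every family satisfies
\[
 B^\star(M,\varepsilon)=d\left[\ell-\frac M{p_r}\right]_++O(1).
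\]
\end{theorem}

This is the interface of a service that keeps no candidate record at the decoder.
The theorem allows the state to depend arbitrarily on those records. For example,
the state may combine them so that a decoder shown one record can recover part of
another. No such code improves on the straight line.

When the features are public, the line can bend. For $r-1\le n\le2d-r+1$ define
\begin{equation}
 \Phi_n(M,\ell)=\max\left\{0,\;\; d\ell-\frac{n+r-1}{rn}\,M,\;\;
 \frac{p_r\ell-M}{r}\right\}.
 \label{eq:frontier}
\end{equation}
Its graph joins $(0,d\ell)$ to $(p_r\ell,0)$ through the corner
$(\mu_n\ell,\nu_n\ell)$, where
\[
 \mu_n=\frac{rn}2,\qquad \nu_n=d-\frac{n+r-1}2 .
\]
The value of $n$ is set by the interface:
\begin{equation}
 n=\begin{cases}
 \min\{2k+r-3,\;d\}&\text{public records},\\
 \min\{2k+r-3,\;2d-r+1\}&\text{hidden labels},\\
 2d-r+1&\text{hidden records}.
 \end{cases}
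 \label{eq:n}
\end{equation}
In the last case $\Phi_n$ is the line of Theorem~\ref{thm:hidden}.

Public features can be degenerate, as when two groups coincide. Appendix
Definition~\ref{def:regular} lists rank conditions that exclude this, and calls
an instance satisfying them \emph{regular}. By Lemma~\ref{lem:regular}, almost
every instance is regular. With public records or hidden labels, so is
\emph{every} instance whose $rk$ deletable rows are linearly independent and
whose residual vectors are nonzero.

\begin{theorem}[Public features: the group frontier]
\label{thm:public}
With public records or hidden labels, every family of regular instances satisfies
\[
 B^\star(M,\varepsilon)=\Phi_n(M,\ell)+O(1),
\]
with $n$ given by~\eqref{eq:n}. The lower bound holds for every family with one
regular instance in its interior.
\end{theorem}

The following consequences are read off from~\eqref{eq:frontier}
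and~\eqref{eq:n}.

\begin{corollary}[When the earlier bounds are tight]
\label{cor:tight}
In the setting of Theorems~\ref{thm:hidden} and~\ref{thm:public}, to leading
order in $\ell$ and for $0\le M\le p_r\ell$:
\emph{(a)} the bound $M+rB\ge p_r\ell$ is attained if and only if
$M\ge rn\ell/2$;
\emph{(b)} linear interpolation is optimal throughout if and only if records are
hidden, or labels are hidden and $k\ge d-r+2$, or $r=d+1$.
\end{corollary}

Part (a) with $r=2$ is the example in the introduction. The ridge family
of~\cite{source} has public records, $k=1$, and $r=d$. At $M=\binom d2\ell$ its
optimal update has $\ell$ bits, whereas with hidden records the optimum is
$\frac{2d}{d+1}\ell$. The factor $2d/(d+1)$ left between the bounds
of~\cite{source} is therefore the value of knowing the other candidates.

The dependence on $k$ comes from exact retraining. Suppose that the target were
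the influence-function approximation $Hg_i$, with public and linearly independent
$g_i$. Storing the numbers $g_i^\top Hg_j$, $i<j$, would then reach the corner
with $n=r-1$ for every $k$. By Theorem~\ref{thm:public}, no code for exact
retraining reaches that corner when $k\ge2$ and $r\le d$.

The next result needs neither a designed family nor a regularity assumption.

\begin{theorem}[Every density has the same frontier]
\label{thm:random}
Suppose there are at least $d$ permanent rows, and that all rows and labels have
a joint Lebesgue density. Fix $\pi\in(0,1)$. Under each interface, the least $B$
for which some $(M,B)$ code serves the data with probability at least $\pi$ is
$\Phi_n(M,\ell)+O(1)$. Shared randomness does not change this.
\end{theorem}

\begin{remark}[More requests]
At $r=d+1$ all three interfaces give the straight line with $p_r=d(d+1)/2$.
Further candidate groups leave it unchanged: the lower bound may freeze and
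ignore them, and a rounded copy of $A$ answers any number of requests.
\end{remark}

\section{Reciprocity and the matching codes}
\label{sec:mechanism}

Since $A$ is symmetric, \eqref{eq:secant} gives one \emph{reciprocity} relation
for each pair of requests:
\begin{equation}
 v_i^\top t_j-t_i^\top v_j=0 .
 \label{eq:reciprocity}
\end{equation}
These $\binom r2$ relations account for the difference between $rd$ and $p_r$.
Each says that the point $\xi_i=(v_i,t_i)$ lies on a hyperplane determined by
$\xi_j$. Once the state is fixed, the decoder for request $i$ can succeed only on
a set of points $\xi_i$ of volume $O(2^B\varepsilon^d)$. To bound the instances
that one state serves, we must bound the pairwise incident tuples that such sets
contain.

\begin{theorem}[Pairwise incidence inequality]
\label{thm:incidence}
Let $W_1,\dots,W_r$ be finite-dimensional real affine spaces, $r\ge2$. For
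$i\ne j$ let $\phi_{ij}(\xi_i,\xi_j)=\phi_{ji}(\xi_j,\xi_i)$ be a real function,
affine in each argument, with bilinear part $\beta_{ij}$. Let $\xi^0$ belong to
\[
 \Sigma=\{\xi\in W_1\times\dots\times W_r:\ \phi_{ij}(\xi_i,\xi_j)=0
 \text{ for all }i\ne j\}.
\]
Assume, for an integer $\kappa\ge0$:
\begin{enumerate}
\item[\emph{(T)}] for each $i$, the linear parts of the $r-1$ functions
$\phi_{ij}(\cdot,\xi_j^0)$ are linearly independent, with common kernel $T_i$;
\item[\emph{(C)}] each $\beta_{ij}$ has rank at least $\kappa$ on $T_i\times T_j$.
\end{enumerate}
Put $n=\kappa+r-1$. Then some neighborhood $\Sigma_0$ of $\xi^0$ in $\Sigma$ is a
smooth manifold whose surface measure $\sigma$ satisfies, for a constant $C$ and
all Borel sets $E_i\subseteq W_i$,
\begin{equation}
 \sigma\bigl(\Sigma_0\cap(E_1\times\dots\times E_r)\bigr)
 \le C\prod_{i=1}^r|E_i|^{n/(n+r-1)} .
 \label{eq:incidence}
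\end{equation}
\end{theorem}

The interface determines the space $W_i$ in which $\xi_i$ moves. Hiding more data
enlarges that space and can raise the rank $\kappa$
(Table~\ref{tab:interfaces}). The resulting values of $\kappa+r-1$ are those
in~\eqref{eq:n}. The $2^M$ states must cover a set of positive measure, so
$2^M(2^B\varepsilon^d)^{rn/(n+r-1)}$ is bounded below. This gives the middle term
of~\eqref{eq:frontier}.

\begin{table}[t]
\centering
\caption{Geometry of the three interfaces. Here $\X_i$ is the row space of $X_i$.}
\label{tab:interfaces}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Interface & space $W_i$ containing $(v_i,t_i)$ & rank $\kappa$\\
\midrule
Public records & $\{(v,\,g_i+G_iv):v\in\R^d\}$ & $\min\{2k-2,\;d-r+1\}$\\
Hidden labels & $\R^d\times\X_i$ & $\min\{2k-2,\;2(d-r+1)\}$\\
Hidden records & $\R^d\times\R^d$ & $2(d-r+1)$\\
\bottomrule
\end{tabular}
\end{table}

Each of the three expressions in~\eqref{eq:n} is attained by its own code.

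\begin{proposition}[Corner codes]
\label{prop:codes}
Let $\mathcal K$ be a compact set of instances, in which the public coordinates
may vary. In each case below, for every $0<\delta\le1$, some code has error
$O(\delta)$ on $\mathcal K$ with $M\le\mu_n\log(1/\delta)+O(1)$ and
$B\le\nu_n\log(1/\delta)+O(1)$.
\begin{enumerate}
\item[\emph{(a)}] \emph{Surrogate code:} $n=2d-r+1$, under any interface.
\item[\emph{(b)}] \emph{Direction code:} $n=2k+r-3$, if features are public,
$k+r-1\le d$, and all of $\mathcal K$ is regular.
\item[\emph{(c)}] \emph{Half-precision code:} $n=d$, if records are public,
$r\le d$, and all of $\mathcal K$ is regular.
\end{enumerate}
\end{proposition}

The surrogate code stores a symmetric matrix that acts like $A$ on the $r$
answers. The direction code stores the direction of each $u_i$, which makes a
group behave like one record, and then stores the shared numbers. The
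half-precision code stores all answers to accuracy $\sqrt\delta$. The relations
\eqref{eq:reciprocity} are then linear up to $O(\delta)$, so the low-order bits
of each shared number can serve two requests.

\section{Discussion, Limitations, and Conclusion}

The endpoint coefficients $d$ and $p_r$ of~\cite{source} survive group deletion
and hidden records. Between the endpoints, the frontier depends on one further
quantity, the rank $\kappa$ of the reciprocity relation. With hidden records the
earlier upper bound is optimal. With public records and $r\le d$ it can always be
improved, by a factor of at most $rd/p_r<2$ in $B$, and the cache needed for the
full improvement grows linearly with $k$ until it reaches $rd\ell/2$.

These are high-rate statements in fixed dimension. We do not control how the
additive constants depend on dimension or conditioning, so the results do not
predict packet sizes at practical precision. With public features, the worst-case
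upper bound is proved only on regular families, although
Theorem~\ref{thm:random} removes this condition for random data. Groups are
disjoint and of equal size, the response is scalar, and one request is answered.
Overlapping groups and multi-output heads are not covered.

\section*{Reproducibility statement}
There are no experiments. The appendices contain all proofs, and the external
estimate that they use is stated as Theorem~\ref{thm:christ}.

\section*{AI use disclosure}
An AI system produced this manuscript. Its proofs have not been machine-checked.

\section*{Ethics statement}
No data were used. ``Hidden'' describes the decoder's side information and is not
a privacy guarantee. The stored state may depend on records that are later
deleted.

\begin{thebibliography}{99}\small
\bibitem{source} A.~S.~M.~M. Al Ahsan, I.~F. Shihab, and M.~N. Swaqeeb.
Curvature as decoder state: exact cache--update frontiers for strongly convex
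unlearning. arXiv preprint, October 2026.
\bibitem{bbbcf} J.~Bennett, N.~Bez, S.~Buschenhenke, M.~Cowling, and T.~Flock.
On the nonlinear Brascamp--Lieb inequality. \emph{Duke Math. J.} 169, 2020.
\bibitem{bhattacharjee} S.~Bhattacharjee, M.~T. Farazi, M.~N. Uddin, T.~Sabrina,
and C.~M.~R. Haider. Forgetting by rewriting: exact unlearning for written
networks, and why output scores cannot prove forgetting. arXiv:2611.41496.
\bibitem{carlen} E.~Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy
and its relation to Brascamp--Lieb type inequalities. arXiv:0710.0870.
\bibitem{cherapanamjeri} Y.~Cherapanamjeri, S.~Garg, N.~Rajaraman, A.~Sekhari,
and A.~Shetty. The space complexity of learning-unlearning algorithms.
\emph{COLT}, 2025.
\bibitem{christ} M.~Christ. Estimates for the $k$-plane transform.
\emph{Indiana Univ. Math. J.} 33, 1984.
\bibitem{drouot} A.~Drouot. Best constant and value of extremizers for a
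$k$-plane transform inequality. arXiv:1111.5061.
\bibitem{drury} S.~W. Drury. Generalizations of Riesz potentials and $L^p$
estimates for certain $k$-plane transforms. \emph{Illinois J. Math.} 28, 1984.
\bibitem{ghazi} B.~Ghazi, P.~Kamath, R.~Kumar, P.~Manurangsi, A.~Sekhari, and
C.~Zhang. Ticketed learning--unlearning schemes. \emph{COLT}, 2023.
\bibitem{graywyner} R.~Gray and A.~Wyner. Source coding for a simple network.
\emph{Bell Syst. Tech. J.} 53, 1974.
\bibitem{hanna} O.~Hanna, X.~Li, S.~Diggavi, and C.~Fragouli. Common information
dimension. arXiv:2305.06469.
\bibitem{ipp} A.~Iosevich, E.~A. Palsson, and M.-Q. Pham. Asymmetric
$L^p$-improving and maximal estimates for the triangle averaging operator.
arXiv:2610.42061.
\bibitem{ips} A.~Iosevich, E.~A. Palsson, and S.~R. Sovine. Simplex averaging
operators: quasi-Banach and $L^p$-improving bounds in lower dimensions.
arXiv:2109.09017.
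\bibitem{matveev} R.~Matveev and A.~Romashchenko. Beyond mutual information:
extension profiles and shape functions of random variable pairs.
arXiv:2606.23849.
\bibitem{muchnik} An.~A. Muchnik. On common information.
\emph{Theoret. Comput. Sci.} 207, 1998.
\bibitem{oberlinstein} D.~Oberlin and E.~Stein. Mapping properties of the Radon
transform. \emph{Indiana Univ. Math. J.} 31, 1982.
\bibitem{quan} Y.~Quan, W.~Wu, and G.~Montana. Exact federated continual
unlearning for ridge heads on frozen foundation models. arXiv:2603.12977.
\bibitem{radic} L.~Radi\'c, V.~Singhal, and A.~Sanyal. Why forget-only unlearning
needs memorization. arXiv:2610.10519.
\bibitem{rose} A.~Rose. A multilinear version of Phong--Stein rotational
curvature. arXiv:2612.00843.
\bibitem{schnabel} R.~Schnabel. Quasi-Newton methods using multiple secant
equations. Technical report, University of Colorado, 1983.
\bibitem{timo} R.~Timo, S.~Saeedi Bidokhti, M.~Wigger, and B.~Geiger.
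A rate-distortion approach to caching. arXiv:1610.07304.
\bibitem{wang} C.-Y. Wang, S.~H. Lim, and M.~Gastpar. Information-theoretic
caching: sequential coding for computing. arXiv:1504.00553.
\bibitem{wyner} A.~Wyner. The common information of two dependent random
variables. \emph{IEEE Trans. Inf. Theory} 21, 1975.
\bibitem{zhangyeung} Z.~Zhang and R.~Yeung. On characterization of entropy
function via information inequalities. \emph{IEEE Trans. Inf. Theory} 44, 1998.
\end{thebibliography}

\appendix

\section{Extended formal statements}

Write $k'=\min\{k,d\}$ and $\mathcal V_i=\spn\{v_m:m\ne i\}$. Let $x_{i1}^\top$
be the first row of $X_i$ and $u_{i1}$ the first entry of $u_i$.

\begin{definition}[Regular instance]
\label{def:regular}
Consider the following conditions.
\begin{enumerate}
\item[(R0)] Any $\min\{r,d\}$ of $v_1,\dots,v_r$ are linearly independent.
\item[(R1)] For each $i$, the first $k'$ rows of $X_i$ are linearly independent,
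and for every $J\subseteq[r]\setminus\{i\}$ the space
$\X_i+\spn\{t_j:j\in J\}$ has dimension $\min\{d,k+|J|\}$.
\item[(R2)] For $i\ne j$, the form $b^\top(H_j-H_i)b'$ has rank at least
$\min\{2k-2,d-r+1\}$ on $\mathcal V_i^\perp\times\mathcal V_j^\perp$.
\item[(R3)] For each $i$, the matrix $u_{i1}I+x_{i1}v_i^\top$ is invertible.
\end{enumerate}
An instance is regular for public records if (R0)--(R2) hold, for hidden labels
if (R0) and (R1) hold, and for hidden records if (R0) and (R3) hold.
\end{definition}

\begin{lemma}[Regularity is generic]
\label{lem:regular}
Under each interface the regular instances form an open set whose complement has
Lebesgue measure zero. If the $rk$ deletable rows are linearly independent and
every $\varrho_i\ne0$, then \emph{(R0)--(R2)} hold.
\end{lemma}

For the converse we vary $R$ and a vector $q_i$ of coordinates from each group.
With public records $q_i$ is empty. With hidden labels it consists of the first
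$k'$ entries of $\varrho_i$. With hidden records it is $x_{i1}$. A \emph{slice} is
obtained by fixing $w$ and all remaining coordinates of the instance. On a slice,
the output for request $i$ depends only on the state, the transcript, and $q_i$.
For a given decoder, call an instance \emph{servable} if some state and some $r$
transcripts make all $r$ outputs accurate to $\varepsilon$. The servable
instances form a Borel set.

\begin{proposition}[Local converse]
\label{prop:local}
Every regular instance has a neighborhood in its slice, and a constant $C$, such
that for all $M,B,\varepsilon$ and every decoder the servable part of that
neighborhood has Lebesgue measure at most
\begin{equation}
 C\min\left\{2^M(2^B\varepsilon^d)^{rn/(n+r-1)},\;\;
 2^{M+rB}\varepsilon^{p_r}\right\},
 \label{eq:local}
\end{equation}
with $n$ given by~\eqref{eq:n}.
\end{proposition}

\section{Coding lemmas}

Constants in this appendix depend only on $\mathcal K$ and $\lambda$, and $c>0$
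is a sufficiently small constant. A scalar of size $O(\tau)$, $\tau\ge\delta$,
can be specified to accuracy $c\delta$ with $\log(\tau/\delta)+O(1)$ bits.
Orthonormal bases are chosen by a fixed Gram--Schmidt rule, so all decoders are
Borel.

\subsection{Proof of Proposition~\ref{prop:codes}}

\paragraph{Part (a).}
We store a symmetric $\widetilde A$ with
\begin{equation}
 \|\widetilde A-A\|_{\rm op}\le\lambda/2,\qquad
 (\widetilde A-A)v_i=O(\delta)\quad\text{for all }i.
 \label{eq:surrogate}
\end{equation}
If $r\ge d$, round the $p_r=d(d+1)/2$ entries of $A$. If $r<d$, choose an
$r$-dimensional subspace containing all the $v_i$. Choose a maximal $r\times r$
minor of a basis matrix of this subspace and apply Cramer's rule. After a
permutation of coordinates, the subspace is the column span of $\binom IF$, with
all entries of $F$ in $[-1,1]$. Take $A_0$ from a fixed finite net with
$\|A-A_0\|\le c$. Put $E=A-A_0$, let $E_{22}$ be its lower right
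$(d-r)\times(d-r)$ block, and set
\[
 E'=E-NE_{22}N^\top,\qquad N=\binom{-F^\top}{I}.
\]
Since $N^\top\binom IF=0$, we have $E'v_i=Ev_i$. The matrix $E'$ is symmetric, has
norm $O(c)$, and has zero lower right block, so it has $p_r$ free entries. The
state holds $A_0$, the permutation, and a rounding $\widetilde E'$ of those
entries to accuracy $c\delta$. Then $\widetilde A=A_0+\widetilde E'$
satisfies~\eqref{eq:surrogate}.

From the request alone, the decoder computes
$\widetilde v_i=(\widetilde A-G_i)^{-1}g_i$. Since
$\widetilde A-G_i\succeq\lambda I/2$,
\[
 \widetilde v_i-v_i=(\widetilde A-G_i)^{-1}(A-\widetilde A)v_i=O(\delta).
\]
The coefficients of $\log(1/\delta)$ are $(p_r,0)=(\mu_n,\nu_n)$.

\paragraph{Part (b).}
By (R0) and~\eqref{eq:secant}, $u_j\ne0$. Write $u_j=\alpha_jo_j$ with
$\alpha_j=\|u_j\|$, and put $a_j=X_j^\top o_j$, so that $v_j=\alpha_jHa_j$. The
state holds each $o_j\in S^{k-1}$ and each $s_{ij}=a_i^\top Ha_j$, $i<j$, to
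accuracy $c\delta$. Its coefficient is $r(k-1)+\binom r2=\mu_n$. Because the
features are public, the decoder can compute $\widetilde a_j=a_j+O(c\delta)$ for
every $j$.

The transcript for request $i$ first gives $\alpha_i$ to accuracy $\delta$. The
identities
\[
 X_iv_i=\alpha_io_i-\varrho_i,\qquad
 a_j^\top v_i=\alpha_is_{ij}\quad(j\ne i,\ s_{ij}=s_{ji})
\]
then determine, up to $O(\delta)$, the inner products of $v_i$ with the rows of
$X_i$ and with the $\widetilde a_j$, $j\ne i$. By (R1) and compactness, the matrix
of these $k+r-1$ vectors has least singular value bounded below. The transcript
also gives the $d-k-r+1$ coordinates of $v_i$ in their orthogonal complement.
This determines $v_i$ up to $O(\delta)$, with coefficient $d-k-r+2=\nu_n$.

\paragraph{Part (c).}
Store the matrix $\widetilde A$ of part (a) at accuracy $c\sqrt\delta$. Because
the records are public, the decoder can compute every $\widetilde v_j$. Put
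$e_j=v_j-\widetilde v_j=O(c\sqrt\delta)$, $f_j=(\widetilde A-G_j)e_j$, and
$s_{ij}=\widetilde v_j^\top f_i$. The function
\[
 (a,b)\longmapsto a^\top(g_j+G_jb)-b^\top(g_i+G_ia)
\]
vanishes at $(v_i,v_j)$ by the symmetry of $A$, and at
$(\widetilde v_i,\widetilde v_j)$ by the symmetry of $\widetilde A$. Expanding at
the second point gives
\[
 s_{ij}-s_{ji}=e_i^\top(G_i-G_j)e_j=O(\delta).
\]
The state also holds $s_{ij}=O(\sqrt\delta)$ for $i<j$, to accuracy $\delta$. Its
total coefficient is $\frac12p_r+\frac12\binom r2=rd/2=\mu_n$. For request $i$,
the decoder now knows $\widetilde v_j^\top f_i$ up to $O(\delta)$ for all
$j\ne i$. By (R0) and compactness, these $r-1$ vectors $\widetilde v_j$ are
uniformly independent. The transcript gives the $d-r+1$ coordinates of $f_i$ in
their orthogonal complement, each of size $O(\sqrt\delta)$, to accuracy $\delta$.
Its coefficient is $(d-r+1)/2=\nu_n$. The decoder recovers $f_i$, and hence
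$v_i$, up to $O(\delta)$. \qed

\subsection{From the corner to the frontier}

\begin{lemma}[Achievability]
\label{lem:upper}
Let $\mathcal K$ be a compact set of instances, all regular unless records are
hidden. For every $M$ and $\varepsilon$, some code with
$B\le\Phi_n(M,\ell)+O(1)$ serves $\mathcal K$, with $n$ given by~\eqref{eq:n}.
\end{lemma}

\begin{proof}
Proposition~\ref{prop:codes} applies to this $n$. If $n=2d-r+1$, use (a). If
$n=2k+r-3<2d-r+1$, then $k+r-1\le d$ and (b) applies. Otherwise records are
public and $n=d<2d-r+1$, so $r\le d$ and (c) applies.

For $0\le s\le\ell$, run that code with $\delta=2^{-s}$, and append to the
transcript the remaining error, rounded to accuracy $\varepsilon$. This achieves
$(\mu_ns,\ \nu_ns+d(\ell-s))$ up to $O(1)$, which is the first segment of
$\Phi_n$. At $s=\ell$, move the first $b$ bits of each of the $r$ transcripts into
the state. This achieves $(\mu_n\ell+rb,\ \nu_n\ell-b)$ up to $O(1)$, which is the
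second segment. Since $\Phi_n$ is $1$-Lipschitz in $M$, the additive constant in
$M$ can be charged to $B$. If $M$ is smaller than that constant, send $v_i$
directly.
\end{proof}

\section{Proof of Theorem~\ref{thm:incidence} (incidence inequality)}

Notation in this appendix is independent of the ridge notation. We write
$h(Y\mid Z)$ for conditional differential entropy, and give a vector with no
coordinates entropy $0$. All vectors $Y$ below are bounded. Thus $h(Y\mid Z)$ is a
constant minus an averaged relative entropy with respect to a uniform law. It lies
in $[-\infty,\infty)$, obeys the chain rule, and does not increase under further
conditioning. We also use two standard facts.
\begin{itemize}
\item \emph{Gibbs' inequality.} If $h(Y)$ is finite and $f\ge0$, then
$h(Y)+\E\log f(Y)\le\log\int f$.
\item \emph{Change of variables.} Let $f_Z$ be $C^1$ on a box containing $Y$, with
derivative everywhere sufficiently close to a fixed invertible matrix. Then $f_Z$
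is injective and $h(f_Z(Y)\mid Z)=h(Y\mid Z)+O(1)$.
\end{itemize}

\subsection{A point on a random plane}

The following estimate is due to Christ~\cite{christ}, after partial ranges
in~\cite{oberlinstein,drury}. It is inequality (1.2) of~\cite{drouot}.

\begin{theorem}[Christ]
\label{thm:christ}
For $1\le\kappa<N$, integration over affine $\kappa$-planes is a bounded operator
from $L^{(N+1)/(\kappa+1)}(\R^N)$ to $L^{N+1}$ of the space of such planes,
equipped with its rigid-motion invariant measure.
\end{theorem}

\begin{lemma}[Entropy form]
\label{lem:plane}
Let $\kappa,q\ge1$. Let
$(x,z,\Lambda)\in\R^\kappa\times\R^q\times\R^{q\times\kappa}$ be random, with
entries in $[-1,1]$ and finite joint entropy, and put $\gamma=z-\Lambda x$. Then
\[
 h(\Lambda\mid x,z)+(\kappa+q)\,h(x\mid\Lambda,\gamma)
 \le\kappa\,h(x,z)+C_{\kappa,q}.
\]
\end{lemma}

\begin{proof}
The substitution $z\mapsto\gamma$ has Jacobian one, so
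\begin{equation}
 h(\Lambda,\gamma)+h(x\mid\Lambda,\gamma)=h(x,z)+h(\Lambda\mid x,z),
 \label{eq:flag}
\end{equation}
and all four terms are finite. Put $N=\kappa+q$, let $g$ be the density of
$(x,z)$, and set $f=g^{(\kappa+1)/(N+1)}$ and
$Tf(\Lambda,\gamma)=\int f(x,\Lambda x+\gamma)\,dx$. For bounded slopes,
$d\Lambda\,d\gamma$ is comparable to the invariant measure on planes, and $dx$ is
comparable to surface measure on a plane. Theorem~\ref{thm:christ} therefore gives
$\int(Tf)^{N+1}d\Lambda\,d\gamma\le C$, the integral being over slopes with
entries in $[-1,1]$. Apply Gibbs' inequality to $x$ given $(\Lambda,\gamma)$, and
then to $(\Lambda,\gamma)$:
\[
 (N+1)\,h(x\mid\Lambda,\gamma)-(\kappa+1)\,h(x,z)
 \le(N+1)\,\E\log Tf(\Lambda,\gamma)\le\log C-h(\Lambda,\gamma).
\]
Eliminate $h(\Lambda,\gamma)$ with~\eqref{eq:flag}.
\end{proof}

\subsection{The complete graph}

\paragraph{Coordinates.}
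Choose $\kappa$-dimensional subspaces $T_i'\subseteq T_i$ such that every
$\beta_{ij}$ is nondegenerate on $T_i'\times T_j'$. This is possible because, by
(C), each pair imposes the nonvanishing of a nonzero polynomial in the spanning
vectors. By (T), the functions $z_{ij}=\phi_{ij}(\xi_i,\xi_j^0)$, $j\ne i$, extend
to affine coordinates $(x_i,y_i,(z_{ij})_{j\ne i})$ on $W_i$, centered at
$\xi_i^0$, with $x_i\in\R^\kappa$ and $T_i'=\{y_i=0,\ z_{ij}=0\ \forall j\}$. Then
\begin{equation}
 \phi_{ij}=z_{ij}+z_{ji}+\beta_{ij}(\xi_i,\xi_j),
 \label{eq:normal}
\end{equation}
and the $(x_i,x_j)$ block $K_{ij}$ of $\beta_{ij}$ is invertible. Let $\Sigma_0$
be the part of $\Sigma$ on which all coordinates lie in $(-\eta,\eta)$, for a
small $\eta>0$.

Suppose points $\xi_m=O(\eta)$ are given for $m$ in a set $J\not\ni j$. The
equations $\phi_{jm}=0$, $m\in J$, are affine in $\xi_j$. By~\eqref{eq:normal},
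their coefficient matrix in $(z_{jm})_{m\in J}$ is $I+O(\eta)$, and their other
coefficients are $O(\eta)$. They therefore express $(z_{jm})_{m\in J}$ as an
affine function of the other coordinates of $\xi_j$, with slope and intercept
$O(\eta)$. In particular, $\Sigma_0$ is a smooth graph over the coordinates
$x_i$, $y_i$, and $z_{ij}$ with $i<j$, and $\sigma$ is comparable to Lebesgue
measure in these coordinates.

It suffices to prove~\eqref{eq:incidence} with all $y_i$ fixed and each $E_i$
replaced by its section $E_i^{y_i}$, with a constant independent of $y$. Indeed,
$\theta=n/(n+r-1)\le1$, so H\"older's inequality on the box gives
$\int|E_i^{y_i}|^\theta dy_i\le C|E_i|^\theta$. We fix $y$ and drop it from the
notation. All constants below are uniform in $y$ and in the sets $E_i$.

For $j\ge i$ write
\[
 \xi_j^{[i]}=\bigl(x_j,\ (z_{jm})_{m\ge i,\,m\ne j}\bigr).
\]
Given $\xi_{<i}=(\xi_1,\dots,\xi_{i-1})$, these coordinates determine $\xi_j$. Let
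$\Omega$ be the set of values of $(\xi_1^{[1]},\dots,\xi_r^{[r]})$ on
$\Sigma_0\cap\prod_iE_i$. We may assume $|\Omega|>0$. Draw $\xi$ uniformly from
$\Omega$ and put $h_j^i=h(\xi_j^{[i]}\mid\xi_{<i})$. Then
\begin{equation}
 \sum_jh_j^j=\log|\Omega|,\qquad h_j^1\le\log|E_j|,
 \label{eq:ends}
\end{equation}
and each $h_j^j$ is finite.

\paragraph{A random plane through each point.}
Fix $i$. Given $\xi_{\le i}$, draw $\xi_j'$ for $j>i$ \emph{independently}, each
from the conditional law of $\xi_j$. These points are incident to
$\xi_1,\dots,\xi_i$, though not necessarily to one another. Let $\Pi_i$ be the set
of points of $W_i$, with the fixed $y_i$, that are incident to all of
$\xi_1,\dots,\xi_{i-1},\xi_{i+1}',\dots,\xi_r'$. It is a $\kappa$-plane through
$\xi_i$, and it is a graph over $x_i$ with slope and intercept $O(\eta)$. This
defines the joint law of $(\xi_{\le i},\Pi_i)$ for each $i$. Put
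\[
 b_i=h(x_i\mid\xi_{<i},\Pi_i).
\]
Since $\Pi_r$ is a function of $\xi_{<r}$, we have $b_r=h_r^r$.

\paragraph{Transversality.}
Given $\xi_{<i}$, the tuple $(\xi_i,\xi_{i+1}',\dots,\xi_r')$ has two coordinate
systems,
\[
 Y=\bigl(\xi_i^{[i]},\ (\xi_j'^{[i+1]})_{j>i}\bigr)
 \qquad\text{and}\qquad
 Y^*=\bigl((\xi_j'^{[i]})_{j>i},\ x_i\bigr).
\]
Passing from $Y$ to $Y^*$ replaces each $z_{ij}$, $j>i$, by $z_{ji}'$.
By~\eqref{eq:normal}, the derivative of this map is within $O(\eta)$ of a signed
permutation matrix on the whole box. Conditional independence gives
$h(Y\mid\xi_{<i})=h_i^i+\sum_{j>i}h_j^{i+1}$. Since $\Pi_i$ is a function of
$\xi_{<i}$ and the $\xi_j'$, the chain rule gives
$h(Y^*\mid\xi_{<i})\le\sum_{j>i}h_j^i+b_i$. Hence
\begin{equation}
 h_i^i+\sum_{j>i}h_j^{i+1}\le b_i+\sum_{j>i}h_j^i+C .
 \label{eq:star}
\end{equation}
All terms are bounded above, so downward induction on $i$ shows that every
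$h_j^i$ and every $b_i$ is finite. Sum~\eqref{eq:star} over $i$. The terms $h_j^i$
telescope, and with $b=\sum_ib_i$, \eqref{eq:ends} gives
\begin{equation}
 \sum_j\log|E_j|\ge2\log|\Omega|-b-C .
 \label{eq:first}
\end{equation}
If $\kappa=0$, then $b=0$ and $\theta=1/2$, so we are done. Assume $\kappa\ge1$.

\paragraph{Curvature.}
Fix $i<r$. Write the coordinates $(z_{ij})_{j>i}$ on $\Pi_i$ as
$\Lambda_ix_i+\gamma_i$. Given $\xi_{<i}$, the plane $\Pi_i$ and the pair
$(\Lambda_i,\gamma_i)$ determine each other. We claim that
\begin{equation}
 h(\Lambda_i\mid\xi_{\le i})\ge\sum_{j>i}b_j-C .
 \label{eq:slope}
\end{equation}
Extend the resampling at step $i$ so that, given $\xi_{\le i}$, the pairs
$(\xi_j',\Pi_j')$, $j>i$, are independent and each has the conditional law of
$(\xi_j,\Pi_j)$. This does not change the law of $(\xi_{\le i},\Lambda_i)$.
Condition on $\xi_{\le i}$ and on all the $\Pi_j'$. Each $\xi_j'$ is now an affine
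function of $x_j'$ whose $z$ coordinates have slope $O(\eta)$.

The $r-1$ equations of $\Pi_i$ have linear part $(I+D)z+Fx$. Row $j$ of $D$ and of
$F$ is a fixed linear function of the $j$th defining point, so $D,F=O(\eta)$. The
matrix $\Lambda_i$ consists of the rows $j>i$ of $-(I+D)^{-1}F$. The differential
of the latter matrix is
\[
 -(I+D)^{-1}\,dF+(I+D)^{-1}\,dD\,(I+D)^{-1}F .
\]
For $j>i$, row $j$ of $dF$ is $(K_{ij}\,dx_j')^\top+O(\eta)\|dx_j'\|$, and the
other rows vanish. Also $dD=O(\|dx'\|)$. Thus, on the whole box, the map
$(x_j')_{j>i}\mapsto\Lambda_i$ has derivative within $O(\eta)$ of the invertible
matrix $-\bigoplus_{j>i}K_{ij}$. By change of variables and conditional
independence,
\[
 h(\Lambda_i\mid\xi_{\le i})
 \ge h\bigl(\Lambda_i\mid\xi_{\le i},(\Pi_j')_{j>i}\bigr)
 \ge\sum_{j>i}h(x_j\mid\xi_{\le i},\Pi_j)-C .
\]
Each summand is at least $b_j$, because $\xi_{\le i}$ is part of $\xi_{<j}$. This
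proves~\eqref{eq:slope}.

In particular, $(\xi_i^{[i]},\Lambda_i)$ has finite entropy given almost every
value of $\xi_{<i}$. Apply Lemma~\ref{lem:plane} to these conditional laws with
$q=r-i$, average, and use~\eqref{eq:slope}:
\[
 \sum_{j>i}b_j+(\kappa+r-i)\,b_i\le\kappa\,h_i^i+C .
\]
This also holds for $i=r$, since $b_r=h_r^r$. In the sum over $i$, the coefficient
of each $b_j$ is $(j-1)+(\kappa+r-j)=n$. Therefore
$nb\le\kappa\log|\Omega|+C$. Substituting in~\eqref{eq:first} gives
\[
 \sum_j\log|E_j|\ge\Bigl(2-\frac\kappa n\Bigr)\log|\Omega|-C
 =\frac{n+r-1}{n}\log|\Omega|-C,
\]
which is~\eqref{eq:incidence}. \qed

\section{Proofs of the ridge results}

\subsection{Proof of Lemma~\ref{lem:regular}}

Each of (R0), (R1), and (R3) consists of finitely many lower bounds on the ranks
of matrices that are rational in $(R,X,\varrho)$. Given (R0), the same holds for
(R2). Indeed, if $V_i$ has columns $v_m$, $m\ne i$, the rank in (R2) equals
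\[
 \operatorname{rank}\begin{pmatrix}H_j-H_i&V_i\\V_j^\top&0\end{pmatrix}-2(r-1).
\]
Thus regularity is an open condition. A rank bound holds almost everywhere as soon
as it holds at one point where the rational entries are defined. That point need
not have $R\succ0$.

For (R0) and (R1), take $R=I$ and $rk$ rows in general linear position. The map
$\varrho_i\mapsto u_i=(I+X_iH_iX_i^\top)\varrho_i$ is invertible, so we can make
each $u_i$ the first standard basis vector. Then $t_i=x_{i1}$ and $v_i=Hx_{i1}$,
and both conditions follow. For (R3), take $X_i=0$ and $\varrho_{i1}=1$.

Condition (R2) is vacuous for $r=d+1$, so let $r\le d$, fix $i\ne j$, and put
$\kappa=\min\{2k-2,d-r+1\}$. Let $e_1,\dots,e_d$ be the standard basis, and start
from $P_m=e_me_m^\top$ for $m\in[r]$. For each of the first $\kappa$ vectors $f$
in the list
\[
 e_i+e_j,\ e_{r+1},\ \dots,\ e_d,
\]
add $ff^\top$ to either $P_i$ or $P_j$, giving at most $k-1$ terms to each. The
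matrix $G_m=I-(I+P_m)^{-1}$ is positive semidefinite and has the same range as
$P_m$, so it equals $X_m^\top X_m$ for some $X_m\in\R^{k\times d}$. That range
contains $(I-G_m)e_m$, so we can choose $\varrho_m$ with $g_m=(I-G_m)e_m$. Choose
$R$ so that $A=I$. Then $H_m=I+P_m$ and $v_m=e_m$. The form in (R2) is the
submatrix of $P_j-P_i$ with rows $i,r+1,\dots,d$ and columns $j,r+1,\dots,d$. It
is diagonal with $\kappa$ nonzero entries, as required.

Now suppose that the $rk$ rows are independent and every $\varrho_m\ne0$. Then
$u_m\ne0$, so $t_m$ is a nonzero vector of $\X_m$. This gives (R0) and (R1). By
the Woodbury identity, $H_m=H+HX_m^\top Z_mX_mH$ with
$Z_m=(I-X_mHX_m^\top)^{-1}\succ0$. The map $b\mapsto(X_mHb)_{m\in[r]}$ is onto
$\R^{rk}$, and $b^\top v_m=u_m^\top X_mHb$. Hence, as $b$ ranges over the vectors
orthogonal to every $v_m$, the pair $(X_iHb,X_jHb)$ ranges over all of
$u_i^\perp\times u_j^\perp$. On these vectors, $H_j-H_i$ is the pullback of the
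form $(-Z_i)\oplus Z_j$, which is nondegenerate on $u_i^\perp\times u_j^\perp$.
The rank in (R2) is therefore at least $2k-2$. \qed

\subsection{Proof of Proposition~\ref{prop:local}}

Let $\omega((v,t),(v',t'))=v^\top t'-t^\top v'$, a nondegenerate form on
$\R^{2d}$, and write $S^\omega$ for the annihilator of a subspace $S$. Take $W_i$
from Table~\ref{tab:interfaces}, with direction space $D_i$, and put
$\phi_{ij}=\omega(\xi_i,\xi_j)$ for $i<j$. The spaces $W_i$ are constant on the
slice. By~\eqref{eq:secant} and~\eqref{eq:reciprocity}, the points
$\xi_i=(v_i,t_i)$ define a smooth map from the slice to $\Sigma$. We first check
the hypotheses of Theorem~\ref{thm:incidence} at the image of the given regular
instance.

\paragraph{Condition (T).}
Under each interface, $D_i$ contains $(a,G_ia)$ for every $a\in\R^d$, and
\begin{equation}
 \omega\bigl((a,G_ia),\xi_j\bigr)=a^\top(A-G_i)v_j .
 \label{eq:normals}
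\end{equation}
By (R0), these $r-1$ functionals are independent. With
$\Xi_i=\spn\{\xi_m:m\ne i\}$, we obtain $T_i=D_i\cap\Xi_i^\omega$ and
$\dim T_i=\dim W_i-r+1$.

\paragraph{Condition (C) for hidden records.}
Each $T_i$ has codimension $r-1$ in $\R^{2d}$, so $\omega$ has rank at least
$2d-2(r-1)$ on $T_i\times T_j$.

\paragraph{Condition (C) for public records.}
By~\eqref{eq:normals}, $T_i=\{(H_ib,G_iH_ib):b\in\mathcal V_i^\perp\}$. In these
coordinates $\omega$ is
\[
 b^\top H_i(G_j-G_i)H_jb'=b^\top(H_j-H_i)b',
\]
so the required rank is (R2).

\paragraph{Condition (C) for hidden labels.}
The left kernel of $\omega$ on $T_i\times T_j$ is $T_i\cap T_j^\omega$, where
$T_j^\omega=D_j^\omega+\Xi_j$ and $D_j^\omega=\X_j^\perp\times\{0\}$. An element
$(a,0)+\sum_{m\ne j}c_m\xi_m$ with $a\perp\X_j$ belongs to $T_i$ only if
\[
 a\perp t_m\quad(m\ne i,j)\qquad\text{and}\qquad
 \sum_{m\ne i,j}c_mt_m\in\X_i .
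\]
Put $s=d-k'-r+2$. Apply (R1) to $j$ and to $i$, with $J=[r]\setminus\{i,j\}$. The
admissible $a$ form a space of dimension $[s]_+$, and the admissible
$(c_m)_{m\ne j}$ form a space of dimension $1+[-s]_+$. Since
$\dim T_i=2k'-1+s$, the rank is at least
\[
 2k'-2+s-|s|=\min\{2k'-2,\ 2(d-r+1)\}=\min\{2k-2,\ 2(d-r+1)\}.
\]
The last equality uses $r\ge2$ when $k>d$. In all three cases, $\kappa+r-1$ is the
$n$ of~\eqref{eq:n}.

\paragraph{The map to $\Sigma$ is a submersion.}
Define $\Psi_i(q_i,v)=(v,\,X_i^\top(\varrho_i+X_iv))\in W_i$, so that
$\xi_i=\Psi_i(q_i,v_i)$. This map is a local diffeomorphism at the given instance.
For public records this is immediate, and for hidden labels it follows from (R1).
For hidden records, the derivative of the second component in $q_i$ is the matrix
in (R3).

We construct a smooth local right inverse. Given a nearby point
$((v_i,t_i))_i\in\Sigma$, recover each $q_i$ from $\Psi_i^{-1}$. Let $V$ and $Y$
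have as columns the first $\min\{r,d\}$ of the $v_i$ and of the $t_i$,
respectively. Let $A^0$ be the value of $A$ at the given instance, and put
\[
 V^+=(V^\top V)^{-1}V^\top,\qquad F=Y-A^0V,\qquad
 A=A^0+FV^++(FV^+)^\top-(V^+)^\top V^\top FV^+ .
\]
This is the symmetric multiple-secant update~\cite{schnabel}. On $\Sigma$ the
matrix $V^\top F$ is symmetric, so $A$ is symmetric and $AV=Y$. If $r=d+1$, then
$v_j^\top t_r=t_j^\top v_r=v_j^\top Av_r$ for all $j\le d$, so $Av_r=t_r$ as well.
Set $R=A-\lambda I-\sum_iG_i$. The resulting instance satisfies
$Av_i=g_i+G_iv_i$, so it maps to the chosen point of $\Sigma$. At the base point
$F=0$, and we recover the given instance. The map is therefore a submersion there.
On a small neighborhood, the preimage of a Borel set $S\subseteq\Sigma_0$ has
measure at most $C\sigma(S)$.

\paragraph{The first bound.}
Fix a state. Within a fixed small box on which $\Psi_i$ is a diffeomorphism,
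consider the pairs $(q_i,v)$ for which $w+v$ is within $\varepsilon$ of one of the
$2^B$ outputs for request $i$. By Fubini's theorem they have measure at most
$C2^B\varepsilon^d$, and so does their image $E_i$ under $\Psi_i$. Every instance
in the neighborhood that is servable with this state maps into
$\Sigma_0\cap\prod_iE_i$. By Theorem~\ref{thm:incidence}, these instances have
measure at most $C(2^B\varepsilon^d)^{rn/(n+r-1)}$. Sum over the $2^M$ states.

\paragraph{The second bound.}
The derivative of $R\mapsto(v_i)_i$ is $E\mapsto(-H_iEv_i)_i$. Its kernel consists
of the symmetric matrices that annihilate every $v_i$, so by (R0) its rank is
$p_r$. Choose $p_r$ coordinates of $(v_i)_i$ with independent differentials in
$R$. Together with $q=(q_1,\dots,q_r)$, they define a submersion on the slice. For
each $q$, a servable instance has these coordinates in one of $2^{M+rB}$ cubes of
side $2\varepsilon$. Fubini's theorem gives the bound
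$C2^{M+rB}\varepsilon^{p_r}$. \qed

\subsection{Proof of Theorems~\ref{thm:hidden} and~\ref{thm:public}}

The upper bounds are Lemma~\ref{lem:upper}. For the lower bounds, take a regular
instance in the interior of the family. With hidden records, one exists by
Lemma~\ref{lem:regular}. Its slice varies only nonpublic coordinates, so a fixed
neighborhood in the slice lies in the family and must be servable. Both quantities
in~\eqref{eq:local} are then at least a positive constant. Taking logarithms gives
\[
 B\ge d\ell-\frac{n+r-1}{rn}M-O(1),\qquad B\ge\frac{p_r\ell-M}{r}-O(1).
\]
Thus $B\ge\Phi_n(M,\ell)-O(1)$. For $n=2d-r+1$ we have $rn=2p_r$ and $n+r-1=2d$,
so $\Phi_n=d[\ell-M/p_r]_+$. \qed

\subsection{Proof of Theorem~\ref{thm:random}}

Let $(X_0,y_0)$ be the permanent data. The map
$(X_0,y_0)\mapsto(X_0^\top X_0,X_0^\top y_0)$ is a submersion wherever $X_0$ has
full column rank, which is almost everywhere. The further map
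$(R,X_0^\top y_0,X,y)\mapsto(R,w,X,\varrho)$ is a diffeomorphism. Hence
$(R,w,X,\varrho)$ has a density, and the instance is almost surely regular. Some
compact set of regular instances has probability at least $\pi$, and
Lemma~\ref{lem:upper} gives the upper bound.

For the lower bound, we may fix any shared seed at a value for which the success
probability is at least $\pi$. If the bound fails, there is a sequence of such
codes, with their own $M$, $B$, and $\varepsilon$, along which
$\Phi_n(M,\ell)-B\to\infty$. The minimum in~\eqref{eq:local} then tends to zero.
Condition on the slice. Almost surely, the conditional law is absolutely
continuous and is concentrated on regular instances. Those instances are covered
by countably many neighborhoods from Proposition~\ref{prop:local}, none of which
depends on the code. Finitely many of them carry all but an arbitrarily small part
of the conditional probability. In each, the servable set has Lebesgue measure
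tending to zero, and hence conditional probability tending to zero. So the
conditional success probability tends to zero on almost every slice. By dominated
convergence, the success probability tends to zero, a contradiction. \qed

\end{document}
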